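# Stability of Stochastic Trust–Controversy Systems: An Exact One-Agent Threshold under Asymptotically Monotone Curation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai, Liang, and Huang (2026) couple Friedkin–Johnsen trust dynamics to a Hawkes-type controversy intensity. They show that a spectral radius decides recovery when the dynamics are deterministic and the network is fixed, and they leave random events and endogenous networks open. We treat both at once, under their sign convention, with Poisson counts whose mean is the positive part of the intensity. For every curation rule within bounded distance of a monotone, homogeneous averaging map, the system recovers from shocks if and only if its memory strength is below an explicit threshold. The threshold is computed from one agent's events at a time. Above it the state diverges almost surely for connected or homophilous rules, and for almost every reactivity matrix under the other rules in the class. On a fixed strongly connected network, apart from finitely many memory strengths, collapse has a single source: one agent's controversy grows exponentially and all other agents fall silent. The spectral criterion turns out to be neither necessary nor sufficient for the stochastic model. Finally, no adaptive curation rule has a larger recovery region than homophily with positive self-weights.

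## 1 Introduction

Controversies over public AI systems arrive as discrete and unpredictable events. Citizens hear of them through platforms that keep changing who listens to whom. A theory of whether public trust recovers should account for both facts.

Lai, Liang, and Huang (2026), henceforth LLH, give a baseline theory. Trust follows a Friedkin–Johnsen update (Friedkin and Johnsen 1990), controversy follows a self-exciting recursion (Hawkes 1971), and each drives the other. The system is affine, so it recovers exactly when its Jacobian satisfies $\rho(J_{2n})<1$. LLH list endogenous topology and the stochastic point process among their follow-up problems. They expect the spectral criterion to govern the mean of that process.

There is an obstacle to this expectation. Poisson counts are unbounded, and a large count at one agent can drive a listener's intensity below zero. The stochastic model must therefore be rectified, and the standard choice is the positive part. Agents can then fall silent, and a silent agent stops supplying feedback. We show that this changes the stability question. What matters is whether each agent's controversy generates enough distrust *at that same agent* to extinguish itself.

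Our contributions are as follows.

- **An exact recovery criterion** for the stochastic model under every asymptotically monotone curation rule (Theorem 1). The class includes fixed networks, homophily with self-weights, exponential engagement weighting, medians, and their mixtures.
- **Almost sure collapse** above the threshold, for connected or homophilous rules and for almost every reactivity matrix otherwise (Theorem 2).
- **The form of collapse** on fixed strongly connected networks. Outside finitely many memory strengths, exactly one agent remains active, with an explicit growth rate and trust profile (Theorem 3).
- **The exact limits of curation.** We determine when every adaptive rule recovers and when some rule does. Homophily attains the upper limit (Corollary 4).
- **Failure of the spectral test in both directions**, including a three-agent system with $\rho(J_{2n})<1$ that collapses almost surely (Proposition 5).

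## 2 Related Work

### 2.1 Coupled Trust–Event Dynamics

Theorem S1 of LLH bounds the effect of a fixed topology on $\rho(J_{2n})$ when memory dominates susceptibility. Corollary 4 answers the corresponding stochastic question exactly. It has no dominance premise and allows networks that depend on the whole history.

### 2.2 Hawkes Processes with Inhibition

On a fixed network our model is a multivariate discrete-time Hawkes process with a signed kernel of infinite memory. The classical sufficient conditions for stability use the absolute value of the kernel (Brémaud and Massoulié 1996) or its positive part (Costa et al. 2020; Sulem, Rivoirard, and Rousseau 2024). Raad and Löcherbach (2020) prove that inhibition can stabilize a two-population model beyond these conditions.

The closest exact result is due to Costa, Maillard, and Muraro (2023), who classify one component with memory two, apart from boundary cases. Their 2024 paper gives partial results for memory three. The excitation-then-inhibition part of their memory-two boundary is the one-agent limit of our formula in which $\gamma$ and the susceptibility vanish. Baeumer and Kresin (2026) show that stationarity is undecidable for general rectified Hawkes networks in continuous time, so exact criteria in arbitrary dimension must rely on structure. With endogenous curation, our intensity is no longer a rectified linear function of past events.

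### 2.3 Competition and Sources of the Methods

Popov, Shcherbakov, and Volkov (2021) prove that only non-interacting components survive in linear competition processes. This is the closest precedent for Theorem 3, and we follow them in using eigenvector martingales. In their model competition is instantaneous, extinction is absorbing, and an isolated component always grows. Here inhibition is delayed, silent agents can restart, and an agent inhibits itself through the network.

Several other ideas are borrowed. Comparing successive growth ratios with real characteristic roots comes from oscillation theory (Győri and Ladas 1991). A ratio also serves as a Lyapunov function for Costa, Maillard, and Muraro. Our fixed-point equation has the form of Shapley's (1953) discounted equation. Deducing stability from large-scale dynamics follows the fluid-limit method (Dai 1995), and our use of noise to exclude unstable trajectories follows Pemantle (1990).

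## 3 Model

### 3.1 Trust and Controversy Updates

There are $n\ge2$ agents, with trust vector $T_t$, memory $H_t$, and intensity $S_t=\mu+H_t$. Given the history $\mathcal F_t$, the counts $N_{i,t}$ are independent Poisson variables with means $S_{i,t}^+=\max(S_{i,t},0)$. The updates are

$$T_{t+1}=AW_tT_t+(I-A)T^\circ+BN_t,\qquad H_{t+1}=\gamma H_t+\alpha T_t+\beta N_t. \tag{1}$$

A **curator** is any measurable rule that selects the row-stochastic matrix $W_t$ from the history before $N_t$ is drawn. Fixing $W_t=W$ and replacing $N_t$ by $S_t$ gives the LLH model, whose Jacobian is

$$J_{2n}=\begin{bmatrix}AW&B\\ \alpha I&(\gamma+\beta)I\end{bmatrix}.$$

Two assumptions are in force throughout.

**A1 (Parameters).** $A=\operatorname{diag}(a_i)$ with $0<a_i<1$. Also $0<\gamma<1$, $\beta>0$, $\mu\in(0,\infty)^n$, and $T^\circ\in[0,2]^n$.

**A2 (Signs).** As in LLH, $\alpha>0$ and $B=\operatorname{diag}(b_i)$ with $b_i<0$.

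Write $\bar a=\max_i a_i$ and $Q=-\alpha B=\operatorname{diag}(q_i)$. We call $c=\gamma+\beta$ the **memory strength**. The region $T\le2\cdot\mathbf 1$ is invariant, and we work there with the **distrust** $D_t=\alpha(2\cdot\mathbf 1-T_t)\ge0$. Equation (1) becomes

$$D_{t+1}=AW_tD_t+QN_t+d,\qquad S_{t+1}=\gamma S_t+\beta N_t-D_t+f, \tag{2}$$

where $d=\alpha(I-A)(2\cdot\mathbf 1-T^\circ)\ge0$ and $f=(1-\gamma)\mu+2\alpha\mathbf 1$. The state is $X_t=(S_t,D_t)\in\mathbb R^n\times\mathbb R_+^n$. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $e_i$ is the $i$th unit vector.

### 3.2 Curation Rules

Call $\Phi:\mathbb R^n\to\mathbb R^n$ an **averaging map** if it preserves order and

$$\Phi(sx+r\mathbf 1)=s\Phi(x)+r\mathbf 1\qquad(s\ge0,\ r\in\mathbb R).$$

**A3 (Asymptotically Monotone Curation).** There are an averaging map $\Phi$, called the curator's **profile**, and a constant $C_\Phi$ such that, for every history,

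$$\Phi(D_t)-C_\Phi\mathbf 1\ \le\ W_tD_t\ \le\ \Phi(D_t)+C_\Phi\mathbf 1. \tag{3}$$

The rule itself need not be monotone or continuous. In the following examples, $w_{ij}\ge0$ are base weights with no zero row.

- **Fixed network.** Here $\Phi(x)=Wx$.
- **Homophily.** Let $W_{ij}\propto w_{ij}e^{-\kappa|T_i-T_j|}$, evaluated at current trust, with $\kappa>0$ and $w_{ii}>0$. Since $se^{-\kappa s}\le1/\kappa$, we have $|(WD)_i-D_i|\le\alpha\sum_jw_{ij}/(\kappa w_{ii})$. The profile is the identity.
- **Engagement weighting.** Let $W_{ij}\propto w_{ij}e^{-\kappa T_j}$. For $\kappa>0$ the same estimate gives $\Phi_i(x)=\max\{x_j:w_{ij}>0\}$. For $\kappa<0$ the maximum becomes a minimum.
- **Medians and trimmed means** of neighbors are averaging maps themselves.
- **Hybrids.** A fixed convex combination of such rules has the corresponding combination as its profile.

A profile is **connected** if the digraph with an arc $j\to l$ whenever $\Phi_j(e_l)>0$ is strongly connected. Examples are irreducible fixed networks and engagement weighting with $\kappa>0$ on a strongly connected graph. So is any hybrid giving positive weight to one of these.

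### 3.3 Recoverability

The system is **recoverable** if there are $C<\infty$ and $r\in(0,1)$ such that

$$\mathbb E\|X_t\|\le C\,(1+r^t\|X_0\|)\qquad\text{for all }t\text{ and all }X_0. \tag{4}$$

Thus a shock of any size decays geometrically to a level that does not depend on the shock. For the affine LLH model, (4) is equivalent to $\rho(J_{2n})<1$.

## 4 Theoretical Analysis

### 4.1 The One-Agent Response

Suppose that only agent $i$ produces events, at rate $z^t$. At large scale the resulting distrust is $z^tv$, where

$$zv=A\Phi(v)+q_ie_i. \tag{5}$$

For $z>\bar a$ this equation has a unique solution $v^i(z)\ge0$, obtained by iterating a contraction (Lemma A1). By (2), the growth is self-sustaining when $z=c-v^i_i(z)$. Define

$$F_i(z)=z+v_i^i(z),\qquad c_i=\min_{z\ge1}F_i(z),\qquad c^*=\min_ic_i. \tag{6}$$

For a fixed network this reads

$$c^*=\min_i\ \min_{z\ge1}\Big\{z+\alpha|b_i|\,\big[(zI-AW)^{-1}\big]_{ii}\Big\}. \tag{7}$$

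The network enters only through the weights of closed walks at each agent.

### 4.2 Stability Analysis

> **Theorem 1 (Exact Recovery Criterion).** *Under A1–A3, the system is recoverable if and only if $\gamma+\beta<c^*$. More precisely:*
>
> *(i) If $c<c^*$, there is $r<1$ such that $(\mathbb E\|X_t\|^p)^{1/p}\le C_p(1+r^t\|X_0\|)$ for every $p\ge1$. This requires only the left inequality in (3).*
>
> *(ii) If $c\ge c^*$, then (4) fails. This requires only the right inequality in (3).*
>
> *(iii) If $c<c^*$ and the network is fixed, there is a unique stationary law, and $X_t$ converges to it in distribution from every initial state.*

The proof is in Appendix B. Its main ingredient is a bound on each agent's intensity that holds whatever the other agents do.

### 4.3 Collapse

Above the threshold, the system's own fluctuations can cause collapse without any external shock.

> **Theorem 2 (Almost Sure Collapse).** *Assume A1–A3 and $c>c^*$. If $\Phi$ is connected or is the identity, then from every initial state, almost surely,*
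> $$\|X_t\|\to\infty\qquad\text{and}\qquad\inf_{i,t}T_{i,t}=-\infty.$$
> *For any other profile, with $A$, $\alpha$, and $c$ fixed, the same holds for Lebesgue-almost every $B$ for which $c>c^*$.*

When $c_i<c$, let $z_i>1$ be the largest solution of $F_i(z)=c$.

> **Theorem 3 (Collapse Has a Single Source).** *Assume A1–A2. Let $W$ be fixed and irreducible, let $c>c^*$, and suppose $c\notin\{c_1,\dots,c_n\}$. From every initial state there are, almost surely, a random agent $i^*$ with $c_{i^*}<c$ and a random $\Xi\in(0,\infty)$ such that:*
>
> *(i) every agent other than $i^*$ produces only finitely many events;*
>
> *(ii) with $z=z_{i^*}$,*
> $$z^{-t}N_{i^*,t}\to\Xi,\qquad z^{-t}T_t\to-\Xi\,|b_{i^*}|\,(zI-AW)^{-1}e_{i^*}.$$
>
> *Every agent $i$ with $c_i<c$ equals $i^*$ with positive probability.*

The last limit is strictly negative in every coordinate. Everyone loses trust, although only one agent still generates controversy. Theorems 2 and 3 are proved in Appendices C and D.

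### 4.4 Relaxing A3: Arbitrary Curators

The one-sided statements in Theorem 1 also apply to curators that have no profile. Put

$$\psi(a,q)=\min_{z\ge1}\Big(z+\frac q{z-a}\Big)=\begin{cases}1+q/(1-a),&q\le(1-a)^2,\\ a+2\sqrt q,&q>(1-a)^2,\end{cases}$$

and let $c_-=\min_i\psi(0,q_i)$ and $c_+=\min_i\psi(a_i,q_i)$.

> **Corollary 4 (Limits of Curation).** *Assume A1–A2.*
>
> *(i) The system is recoverable under every curator if and only if $c<c_-$.*
>
> *(ii) It is recoverable under some curator if and only if $c<c_+$.*
>
> *(iii) Homophily has threshold $c_+$, for every $\kappa>0$ and all base weights with positive diagonal.*

*Proof.* Every curator satisfies
$$(\min_jD_{j,t})\mathbf 1\le W_tD_t\le(\max_jD_{j,t})\mathbf 1.$$
Both bounds are averaging maps, and each is realized by a curator. For the minimum, (5) is solved by $v=q_ie_i/z$, so the threshold is $c_-$. For the maximum, it is solved by $v_i=q_i/(z-a_i)$ and $v_j=a_jv_i/z$ for $j\ne i$, so the threshold is $c_+$. Theorem 1(i)–(ii) gives the first two claims. For the identity profile, $v=q_ie_i/(z-a_i)$, which again gives $c_+$. ∎

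## 5 Worked Examples

### 5.1 Effect of Network Topology

Take $a_i=1/2$, $q_i=1/4$, and $n\ge3$. The Lipschitz bound in Lemma A1 makes each $F_i$ nondecreasing on $[1,\infty)$. Solving (5) at $z=1$ gives these exact thresholds.

| Network or curator | $c^*$ |
|---|---|
| Median of all agents | $5/4=c_-$ |
| Directed cycle | $1+1/(4(1-2^{-n}))$ |
| Star (leaves hear the hub, and the hub hears all leaves equally) | $5/4+1/(12(n-1))$ |
| Uniform mixing, $W=\mathbf 1\mathbf 1^\top/n$ | $5/4+1/(4n)$ |
| Engagement weighting over all other agents, $\kappa>0$ | $4/3$ |
| Homophily, $\kappa>0$ | $3/2=c_+$ |

Uniform mixing is the case $\kappa=0$ of homophily with equal base weights. The threshold therefore jumps at $\kappa=0$.

### 5.2 Comparison with the Spectral Criterion

For a fixed network put $P(z)=(zI-AW)^{-1}Q$. A Schur complement gives, for $|z|>\bar a$,

$$\det(zI-J_{2n})=\det(zI-AW)\,\det\big((z-c)I+P(z)\big). \tag{8}$$

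The spectral criterion concerns the complex zeros of the last determinant. Criterion (7) concerns the real zeros of the diagonal entries of the same matrix.

> **Proposition 5.** *(i) On every fixed network there are recoverable systems with arbitrarily large $\rho(J_{2n})$.*
>
> *(ii) On the directed 3-cycle there are systems with $\rho(J_{2n})<1$ that collapse almost surely.*
>
> *(iii) If $W$ is reversible, then $\rho(J_{2n})<1$ implies recoverability.*

*Proof.* (i) Take $Q=qI$ and $\lambda=\rho(AW)$. By (8), both roots of $(z-c)(z-\lambda)+q$ are eigenvalues of $J_{2n}$. Their product is at least $q$, so $\rho(J_{2n})\ge\sqrt q$. Corollary 4 gives recoverability whenever $c<2\sqrt q$.

(ii) Let $W$ be the cyclic permutation, $A=I/2$, and $Q=\frac78\varepsilon\operatorname{diag}(4,9,9)$. Then $P(1)=\varepsilon G$, where

$$G=(I+W/2+W^2/4)\operatorname{diag}(4,9,9).$$

Hence $c^*\le F_1(1)=1+4\varepsilon$. Direct expansion gives

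$$\det\big((4+y)I-G\big)=y^3-10y^2+\tfrac{47}8y-\tfrac9{16}.$$

Since $10\cdot\frac{47}8>\frac9{16}$, the Routh–Hurwitz test shows that all three roots have positive real part. Choose $\theta>4$ smaller than the real part of every eigenvalue of $G$, and set $c=1+\theta\varepsilon$. Then $c>c^*$, and Theorem 2 gives collapse.

As $\varepsilon\to0$, three eigenvalues of $J_{2n}$ tend to those of $AW$, which have modulus $1/2$. The other three tend to $1$. By (8) they have the form $1+\varepsilon(\theta-\lambda)+o(\varepsilon)$, with $\lambda$ an eigenvalue of $G$. So $\rho(J_{2n})<1$ for small $\varepsilon$.

(iii) Let $\nu_iW_{ij}=\nu_jW_{ji}$ with all $\nu_i>0$, and put $V=\operatorname{diag}(\nu_i/a_i)$. Then $V(zI-AW)$ is symmetric. For real $z\ge1$, conjugation by $(VQ)^{1/2}$ turns $P(z)$ into a symmetric matrix with the same diagonal. Its least eigenvalue $\lambda(z)$ is thus at most $\min_iP_{ii}(z)$. If $c\ge c^*$, then $z+\lambda(z)\le c$ for some $z\ge1$. By continuity, equality holds for some $z\ge1$, and (8) makes this $z$ an eigenvalue of $J_{2n}$. ∎

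## 6 Discussion

### 6.1 Three Structural Implications

**Implication 1: Recoverability is decided by the weakest agent.** Feedback from other agents' events cannot be relied on, because those agents may be silent. Only the distrust that an agent's own events return to it counts toward the threshold.

**Implication 2: Widespread silence can accompany collapse.** In Theorem 3, all but one of the event streams stop while every agent's trust falls exponentially. A decline in the number of active sources is therefore no evidence of recovery in this model.

**Implication 3: Homophily maximizes the recovery region.** Mixing with calmer neighbors dilutes an active agent's distrust, and under A2 that distrust is what damps its controversy. Homophily prevents the dilution. As LLH stress for their own criterion, such a conclusion says nothing about fairness or legitimacy.

### 6.2 Limitations

The results depend on the signs in A2. As in the LLH analysis, trust has no lower barrier, so divergence means departure from the range in which the model has a behavioral reading. The constant in (4) can be large. In the LLH topology experiments, $q_i\le0.0025$ and $a_i\le0.9$, so all our thresholds lie in $(1,1.025]$, close to the boundary they report. Large numerical differences require stronger coupling.

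### 6.3 Future Directions

At $c=c^*$ we prove that recoverability fails, but we do not decide recurrence. We also do not know whether the exceptional parameters in Theorems 2 and 3 can be removed. Between $c_-$ and $c_+$, individual curators that violate A3 remain unclassified. These include homophily without self-weights and homophily based on lagged trust.

## Appendix A: Response Function and One-Agent Bound

**Conventions.** Put $\xi_t=N_t-S_t^+$. Unless stated otherwise, constants depend only on the parameters, $\Phi$, $C_\Phi$, the quantities fixed in the statement being proved, and their subscripts. Estimates can therefore be restarted at any time, conditionally on the past. We use Lévy's zero–one law in the following form.

**(L)** For every event $\mathcal E$ determined by the trajectory, $\mathbb P(\mathcal E\mid\mathcal F_t)\to\mathbf 1_{\mathcal E}$ almost surely. In particular, $\mathcal E$ occurs almost surely on $\{\limsup_t\mathbb P(\mathcal E\mid\mathcal F_t)>0\}$.

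> **Lemma A1.** *For $z,z'>\bar a$, equation (5) has a unique solution. It is proportional to $q_i$ and satisfies*
> $$\frac{q_i}ze_i\le v^i(z)\le\frac{q_i}{z-\bar a}\mathbf 1,\qquad\|v^i(z)-v^i(z')\|\le\frac{q_i|z-z'|}{(z-\bar a)(z'-\bar a)}.$$

*Proof.* From $x\le y+\|x-y\|\mathbf 1$ we see that $\Phi$ is nonexpansive. Hence $v\mapsto(A\Phi(v)+q_ie_i)/z$ is a contraction. It preserves the stated order interval, and homogeneity gives proportionality to $q_i$. The last bound follows by taking norms in
$$z(v-v')=A(\Phi(v)-\Phi(v'))+(z'-z)v'.\qquad∎$$

In particular, $F_i$ is continuous and tends to infinity, so the minima in (6) exist.

> **Lemma A2.** *Assume the left inequality in (3). Let $r>\bar a$ with $r\ne1$, and suppose $F_i>c$ on $[r,\infty)$. Then, for every $p\ge1$ and every initial state,*
> $$\|S_{i,t}^+\|_{L^p}+\|N_{i,t}\|_{L^p}\le C_p\big(1+r^t(1+S_{i,0}^+)\big).$$

*Proof.* Write $x_t=S_{i,t}^+$ and $v=v^i$. Let $\eta_t=C_0(1+|\xi_{i,t}|)$ with $C_0$ large. Discarding the other agents' counts in (2) gives

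$$x_{t+1}\le(cx_t-D_{i,t}+\eta_t)^+,\qquad D_{t+1}\ge A\Phi(D_t)+q_ix_te_i-\eta_t\mathbf 1. \tag{A.1}$$

**Step 1: Choose decreasing growth ratios.** There are $r'\in(\bar a,r)$ and $\varepsilon>0$ with $F_i\ge c+2\varepsilon$ on $[r',\infty)$. Let $\Lambda$ be a Lipschitz constant for $v$ on this interval. Choose $\delta\in(0,\varepsilon]$ so that

$$(\bar a\varepsilon+\delta)/r'+\Lambda\delta\le\varepsilon. \tag{A.2}$$

Choose $\lambda_0\ge r'$ with $v(\lambda_0)\le\varepsilon\mathbf 1$, and put $\lambda_s=\max(r',\lambda_0-s\delta)$. Fix $L$ with $\prod_{s<L}\lambda_s\le r^L/2$.

**Step 2: Compare pathwise.** Suppose first that $\eta_s\le\delta x_s$ for all $s<L$. We claim that, for $s\le L$,

$$D_s\ge x_s\big(v(\lambda_s)-\varepsilon\mathbf 1\big). \tag{A.3}$$

This holds at $s=0$ because $D_0\ge0$. If it holds at $s<L$, then (A.1) gives

$$x_{s+1}\le\big(c-v_i(\lambda_s)+\varepsilon+\delta\big)^+x_s\le\lambda_sx_s.$$

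By (A.1), (5), and (A.2),

$$D_{s+1}\ge x_s\big(\lambda_sv(\lambda_s)-(\bar a\varepsilon+\delta)\mathbf 1\big)\ge\lambda_sx_s\big(v(\lambda_{s+1})-\varepsilon\mathbf 1\big).$$

In coordinates where the last bracket is positive, use $\lambda_sx_s\ge x_{s+1}$. In the others, use $D_{s+1}\ge0$. This proves (A.3) at $s+1$, and so $x_L\le r^Lx_0/2$.

Suppose instead that $x_s<\eta_s/\delta$ for some $s<L$. Iterating $x_{k+1}\le cx_k+\eta_k$ from that time gives $x_L\le C\sum_{s<L}\eta_s$. The argument applies from any starting time, so in all cases

$$x_{t+L}\le\tfrac12r^Lx_t+C\sum_{s=t}^{t+L-1}\eta_s. \tag{A.4}$$

**Step 3: Take moments.** A centered Poisson variable of parameter $\lambda$ has $L^p$ norm at most $C_p(1+\lambda)^{1/2}$. With $m_t=\|x_t\|_{L^p}$, it follows that $\|\eta_t\|_{L^p}\le C_p(1+m_t)^{1/2}$ and $m_{t+1}\le C_p(1+m_t)$. Then (A.4) yields

$$m_{t+L}\le\tfrac12r^Lm_t+C_p(1+m_t)^{1/2}\le r^Lm_t+C_p'.$$

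Iteration bounds $m_t$ as claimed. Finally, $N_{i,t}\le x_t+|\xi_{i,t}|$. ∎

## Appendix B: Proof of the Recovery Criterion

**Part (i).** By continuity, there is $r\in(\max(\bar a,\gamma),1)$ with $F_i>c$ on $[r,\infty)$ for all $i$. Lemma A2 bounds all counts. From (2),

$$\|D_{t+1}\|\le\bar a\|D_t\|+C(1+\|N_t\|),\qquad\|S_{t+1}\|\le\gamma\|S_t\|+C(1+\|N_t\|+\|D_t\|).$$

Take $L^p$ norms and sum the geometric series, first for $D$ and then for $S$.

**Part (ii).** Choose $i$ and $z\ge1$ with $F_i(z)=c$, and put $v=v^i(z)$. Start from $X_0=m(e_i,v)$ and let $m\to\infty$. Write $o(m)$ for a term whose ratio to $m$ tends to zero in probability. For fixed $t$ we have $\mathbb E\|X_t\|=O(m)$, so $\xi_t=o(m)$. We claim that

$$S_{i,t}\ge mz^t-o(m),\qquad D_t\le S_{i,t}v+o(m),\qquad S_{j,t}^+=o(m)\quad(j\ne i).$$

These relations hold at time $0$. If they hold at time $t$, then (2), (3), and (5) give

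$$S_{i,t+1}\ge(c-v_i)S_{i,t}-o(m)=zS_{i,t}-o(m),$$

$$D_{t+1}\le S_{i,t}\big(A\Phi(v)+q_ie_i\big)+o(m)=zS_{i,t}v+o(m)\le S_{i,t+1}v+o(m).$$

Also $S_{j,t+1}^+\le cS_{j,t}^++o(m)$. This proves the claim. Hence $\liminf_m\mathbb E\|X_t\|/m\ge1$ for every $t$. But (4) would bound this quantity by $Cr^t\max(1,\|v\|)$, which tends to zero.

**Part (iii).** We use the common-noise coupling of Brémaud and Massoulié (1996). Drive two copies by the same independent unit-rate Poisson processes $\Pi_{i,t}$, setting $N_{i,t}=\Pi_{i,t}(S_{i,t}^+)$. While their counts agree, their difference obeys

$$\Delta D_{t+1}=AW\Delta D_t,\qquad\Delta S_{t+1}=\gamma\Delta S_t-\Delta D_t,$$

and decays geometrically. The counts agree at time $t$ with conditional probability at least $\exp(-\sum_i|\Delta S_{i,t}|)$. So they agree forever from time $t$ with conditional probability at least $\exp(-C\|\Delta X_t\|)$.

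Part (i) and Fatou's lemma give $\liminf_t\|\Delta X_t\|<\infty$ almost surely. By (L), the counts eventually agree, and $\Delta X_t\to0$. The chain is Feller and its laws are tight, so a stationary law exists by the Krylov–Bogolyubov theorem. Coupling with a stationary copy gives convergence and uniqueness. ∎

## Appendix C: Proof of Almost Sure Collapse

We first record how distrust spreads. We have $D_{l,t+1}\ge q_lN_{l,t}$, and monotonicity gives $D_{j,t+1}\ge a_j\Phi_j(e_l)D_{l,t}-C_\Phi$. Suppose $\Phi$ is connected. Following shortest paths, we find $\omega>0$ such that each pair $j,l$ has a lag $\ell\in\{1,\dots,n\}$ with

$$D_{j,t+\ell}\ge\omega N_{l,t}-C\qquad\text{for all }t. \tag{C.1}$$

For a fixed network we may take $C=0$.

> **Lemma C1.** *Assume A3, and let $z>1$ satisfy $F_i(z)<c$. Suppose one of the following holds:*
>
> *(a) $F_j>c$ on $[z,\infty)$ for all $j\ne i$;*
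>
> *(b) $\Phi$ is connected;*
>
> *(c) $\Phi$ is the identity.*
>
> *For every $R>0$ there is $p_R>0$ with the following property. If $\|D_0\|\le R$, $\max_jS_{j,0}\le R$, and $S_{i,0}\ge-R$, then $S_{i,t}\to\infty$ with probability at least $p_R$.*

*Proof.* Put $v=v^i(z)$ and $2\varepsilon=c-F_i(z)$.

**Step 1: Make agent $i$'s intensity positive.** While no events occur, $\|D_t\|$ and $\max_jS_{j,t}$ stay below a constant $C_R$. Also $T_t\ge-C_R\bar a^t\mathbf 1$, because $T^\circ\ge0$. By (1), a silence of some fixed length $t_R$ therefore gives $S_i\ge\mu_i/2$. Its probability is at least $e^{-nC_Rt_R}$. Restart the clock at its end.

**Step 2: Prescribe a short burst.** Put $g=1+2\varepsilon/(z-\gamma)$, so that $\beta-v_i=g(z-\gamma)$. Fix $k>n$ with $g(z^k-\gamma^k)>z^k$. For a large $m$, prescribe

$$N_t=\lceil mz^t\rceil e_i\qquad(0\le t<k).$$

Induction using (3) and (5) gives $D_t\le mz^tv+C_R\mathbf 1$ for $t\le k$. Hence

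$$S_{i,t+1}\ge\gamma S_{i,t}+(\beta-v_i)mz^t-C_R,\qquad\text{so}\qquad S_{i,t}\ge gm(z^t-\gamma^t)-C_R'.$$

For large $m$, agent $i$'s intensity is at least $\min(1,\mu_i/2)$ along this path. All intensities are bounded above in terms of $m$ and $R$. The path therefore has probability at least some $p(m,R)>0$. Along it, $S_{j,t}\le C_R$ for $j\ne i$, uniformly in $m$.

Call a time $t\ge k$ *good* if

$$S_{i,t}\ge mz^t\qquad\text{and}\qquad D_t\le S_{i,t}(v+\varepsilon\mathbf 1).$$

For large $m$, time $k$ is good. From now on, condition on the prescribed path.

**Step 3: Propagate the growth.** Fix $\delta\in(0,1/2)$ with $\beta\delta\le\varepsilon$ and $\delta\max_jq_j<(1-\bar a)\varepsilon$. Suppose $t$ is good and

$$|\xi_{i,t}|\le\delta S_{i,t},\qquad N_{j,t}\le\delta mz^t\quad(j\ne i). \tag{C.2}$$

Then, for large $m$,

$$S_{i,t+1}\ge(c-v_i-\varepsilon-\beta\delta)S_{i,t}\ge zS_{i,t},$$

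$$D_{t+1}\le S_{i,t}\Big(zv+\big(\bar a\varepsilon+\delta\max_jq_j+C/m\big)\mathbf 1\Big)\le S_{i,t+1}(v+\varepsilon\mathbf 1).$$

So $t+1$ is good. At a good time, Chebyshev's inequality bounds the conditional probability that the first condition in (C.2) fails by $1/(\delta^2mz^t)$. These bounds sum to $O(1/m)$.

**Step 4: Control the other agents.** In case (a), there is $r\in(1,z)$ with $F_j>c$ on $[r,\infty)$ for all $j\ne i$. Apply Lemma A2 from time $k$. Markov's inequality gives
$$\mathbb P(N_{j,t}>\delta mz^t)\le C_R(r/z)^t/(\delta m).$$
These bounds also sum to $O(1/m)$.

In case (b), suppose (C.2) has held at times $k,\dots,t-1$. Then $N_{i,s}\ge m/2$ for all $s<t$. By (C.1), $D_{j,s}\ge\omega m/2-C$ for $n\le s\le t$. For $j\ne i$ we have $N_{j,n}=0$ and $S_{j,n}\le C_R$. If $m$ is large, induction in (2) gives $S_{j,s}\le0$ and $N_{j,s}=0$ for $n<s\le t$. The second condition in (C.2) thus holds automatically.

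In case (c), $D_{i,t+1}\le a_iD_{i,t}+q_iN_{i,t}+C$. We require the bound on $D_t$ in the definition of a good time only in coordinate $i$. Step 3 then needs no condition on the other counts.

In each case, a sufficiently large $m=m(R)$ makes all times $t\ge k$ good with conditional probability at least $1/2$. ∎

**Proof of Theorem 2.** Since $c>c^*$, continuity gives $i$ and $z>1$ with $F_i(z)<c$. So Lemma C1 applies to connected and identity profiles.

For a general profile we verify (a) for almost every $B$. By Lemma A1, $F_j(z)=z+q_jg_j(z)$, where $g_j>0$ does not depend on $B$. Define

$$Z_j(q)=\sup\big(\{1\}\cup\{z\ge1:z+qg_j(z)\le c\}\big).$$

Define $Z_j'(q)$ in the same way, with "$<c$" in place of "$\le c$". For $q'>q$ we have $Z_j(q')\le Z_j'(q)\le Z_j(q)$. So $Z_j'=Z_j$ outside the countably many discontinuities of the monotone function $Z_j$.

When $Z_j(q)>1$, it determines $q$ through $q=(c-Z_j)/g_j(Z_j)$. By Fubini's theorem, for almost every $(q_1,\dots,q_n)$ the values $Z_j(q_j)$ exceeding $1$ are distinct and equal to $Z_j'(q_j)$. At least one exceeds $1$, because $c>c^*$. Let $i$ give the largest. There is then $z>\max_{j\ne i}Z_j(q_j)$ with $F_i(z)<c$, which is case (a).

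Now let $\mathcal E=\{\|X_t\|\to\infty\}$. Lemma C1 gives $\mathbb P(\mathcal E\mid\mathcal F_t)\ge p_R$ whenever $\|X_t\|\le R$. Outside $\mathcal E$ this happens infinitely often for some integer $R$, so (L) gives $\mathbb P(\mathcal E)=1$. If $D_t$ were bounded, then $N_t\le Q^{-1}D_{t+1}$ and $S_t$ would be bounded too. Hence trust is unbounded below. ∎

## Appendix D: Proof of the Single-Source Theorem

Besides the Perron–Frobenius theorem, we use two classical results.

- **Pringsheim's theorem** (Flajolet and Sedgewick 2009, Theorem IV.6). A power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $R$.
- **Kingman's theorem** (1961). If the entries of a positive matrix are log-convex functions of a real parameter, so is its Perron root.

For a nonempty set $K$ of agents, let $P_K(z)$ be the principal submatrix of $P(z)=\sum_{k\ge0}z^{-k-1}(AW)^kQ$ indexed by $K$. Put

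$$M(z)=(z-c)I+P_K(z).$$

For real $z>\bar a$, irreducibility makes the entries of $P_K(z)$ positive. They are sums of log-convex functions, so they are log-convex. Hence the Perron root $\pi(z)$ of $P_K(z)$ is log-convex.

The first lemma shows that joint growth of several agents always leaves a faster mode available.

> **Lemma D1.** *Suppose $r\ge1$ and $r+\pi(r)=c$. Then $r$ is the only zero of $\det M$ on $|z|=r$. If $|K|\ge2$, then $\det M$ has a zero with $|z|>r$.*

*Proof.* For $0\le\theta\le1$ put $\Delta_\theta(z)=\det((z-c)I+\theta P_K(z))$. For $|z|\ge r$ we have $|P_K(z)|\le P_K(r)$ entrywise. So every zero of $\Delta_\theta$ in this region satisfies $|z-c|\le\theta(c-r)$.

Let $\Omega=\{|z-c|<c-r\}$. Its closure lies in $|z|\ge r$ and meets $|z|=r$ only at $r$. This proves the first claim. For $\theta<1$ there is no zero on $\partial\Omega$. By the argument principle, $\Delta_\theta$ has $|K|$ zeros in $\Omega$, as $\Delta_0$ does.

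Suppose $\Delta_1$ has no zero with $|z|>r$. Then all these zeros tend to $r$ as $\theta\uparrow1$. The Perron root is simple, so $\pi$ extends analytically near $r$. For $(z,\theta)$ near $(r,1)$, the function $\Delta_\theta$ is a nonvanishing multiple of $z-c+\theta\pi(z)$.

If $\pi'(r)\ne-1$, only one zero tends to $r$. If $\pi'(r)=-1$, log-convexity gives $\pi''(r)>0$, and exactly two zeros tend to $r$. In that case, for small $\varepsilon>0$ and $\theta<1$ close to $1$, the function $z-c+\theta\pi(z)$ is positive at $r-\varepsilon$ and negative at $r$. So one of the two zeros lies outside $\Omega$. In both cases $|K|\le1$. ∎

We now prove Theorem 3. Put $x_t=\max_jS_{j,t}$ and $f_*=\|f\|/(1-\gamma)$.

**Step 1: Almost surely, $x_t\to\infty$.** By (L), it suffices to bound the probability of this event below, uniformly over states with $x_0\le R$. Such states may have arbitrarily large distrust and very negative intensities, so Lemma C1 does not yet apply.

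Let $U=\{j:c_j<c\}$. Write $D_t=(AW)^tD_0+\tilde D_t$, where $\tilde D_t\ge0$. Define the deterministic quantities

$$y_{j,t}=\gamma^tS_{j,0}^-+\sum_{s<t}\gamma^{t-1-s}\big((AW)^sD_0\big)_j,$$

which tend to zero. Put $R_1=R+f_*$. If agent $j$ has had no event before time $t$, then

$$-y_{j,t}-\sum_{s<t}\gamma^{t-1-s}\tilde D_{j,s}\ \le\ S_{j,t}\ \le\ R_1-y_{j,t}. \tag{D.1}$$

Let $\tau$ be the first $t\ge n$ at which $y_{i,t}\le R_1$ for some $i\in U$, and fix such an $i$. Condition on there being no events before time $n$, which has probability at least $e^{-n^2R_1}$. By (D.1), no agent in $U$ then has an event before $\tau$.

Each $j\notin U$ has $c_j>c$. Lemma A2, applied from time $n$ with some $r<1$, bounds $\mathbb EN_{j,t}$ and $\mathbb ES_{j,t}^+$ by $C_R$. It follows that $\mathbb E\|\tilde D_t\|\le C_R$ for $t\le\tau$. By (D.1), $\mathbb ES_{i,\tau}^-\le C_R$ as well.

The matrix $\sum_{s<n}(AW)^s$ is positive. The last $n$ terms of the sum in $y_{i,\tau}$ therefore give

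$$\|(AW)^\tau D_0\|\le\|(AW)^{\tau-n}D_0\|\le Cy_{i,\tau}\le CR_1.$$

By Markov's inequality, with conditional probability at least $1/2$ the state $X_\tau$ meets the hypotheses of Lemma C1(b) for agent $i$, with a radius depending only on $R$. This gives the required lower bound.

**Step 2: Each intensity tends to infinity or is eventually nonpositive.** Fix $j$ and $R>0$. Let $G_s$ be the event

$$S_{j,s}\le R,\qquad N_{j,s}=\dots=N_{j,s+n}=0,\qquad\|N_s\|\ge x_s/2.$$

Suppose $S_{j,s}\le R$ and $x_s>\max(R,8)$. Then the maximum is attained at another agent, and Chebyshev's inequality gives
$$\mathbb P(G_s\mid\mathcal F_s)\ge\tfrac12e^{-(n+1)(R+f_*)}.$$
Apply (L) to each $\bigcup_{s\ge m}G_s$ and use Step 1. Almost surely, if $S_{j,s}\le R$ infinitely often, then $G_s$ occurs infinitely often.

Suppose $G_s$ occurs, $t>s+n$, and agent $j$ has no events in $[s,t)$. Put

$$\Sigma=\sum_{k=s}^{t-n-1}\gamma^{t-n-1-k}\|N_k\|.$$

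From (2) and $x_s\le2\|N_s\|$ we get $x_{t-n}\le(2+\beta)\Sigma+f_*$. From (C.1) we get $\sum_{\ell=1}^nD_{j,k+\ell}\ge\omega\|N_k\|$. Therefore

$$S_{j,t}\le R+f_*-\sum_{k=s}^{t-1}\gamma^{t-1-k}D_{j,k}\le R+f_*-\frac{\omega\gamma^n}n\Sigma\le C_R-\frac{x_{t-n}}C.$$

By Step 1, if $s$ is late enough, the right side is negative for all $t>s+n$. By induction, agent $j$ never has another event, and $S_{j,t}\le0$ for $t>s+n$.

Define

$$\mathcal L_K=\{S_j>0\text{ for }j\in K,\ \ S_j\le0\text{ for }j\notin K\}.$$

We have shown that almost surely there are a nonempty $K$ and a time $t_0$ such that

$$X_t\in\mathcal L_K\quad(t\ge t_0),\qquad S_{j,t}\to\infty\quad(j\in K). \tag{D.2}$$

There are countably many pairs $(K,t_0)$. Fix one, and work on the event (D.2).

**Step 3: Identify the growth rate.** Let $s_t=(S_{j,t})_{j\in K}$, and from now on restrict $\xi_t$ to $K$. Put

$$\sigma_t=\|s_t\|_1,\qquad Y_t=1+\sigma_t+\|D_t\|,\qquad r=\limsup_t\sigma_t^{1/t}\ge1.$$

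The variables $\chi_t=\sum_{j\in K}\xi_{j,t}^2/(1+S_{j,t}^+)$ have uniformly bounded conditional second moments. The martingale strong law gives $\sum_{k\le t}\chi_k=O(t)$ almost surely. Also, for every $\varepsilon>0$,

$$\|\xi_t\|\le\sqrt{\chi_t(1+\sigma_t)}\le\varepsilon(1+\sigma_t)+\chi_t/\varepsilon. \tag{D.3}$$

Together with (2), this gives

$$r<\infty,\qquad\limsup_t\|\xi_t\|^{1/t}\le\sqrt r,\qquad\limsup_tY_t^{1/t}=r.$$

For a sequence $g_t$, write $\hat g(z)=\sum_{k\ge0}g_{t_0+k}z^{-k}$. Transforming (2) and eliminating $\hat D$ gives

$$M(z)\hat s(z)=(\beta I-P_K(z))\hat\xi(z)+h(z)\qquad(|z|>r). \tag{D.4}$$

Here $h$ is rational, and analytic in $|z|>\bar a$ except possibly for a simple pole at $1$.

We claim that $\hat\sigma(z)\to\infty$ as $z\downarrow r$, and that both $\widehat{\|\xi\|}(z)$ and $h(z)$ are $o(\hat\sigma(z))$.

- If $r>1$, the last two functions are bounded near $r$. Equation (D.4) continues $\hat s$ meromorphically to $|z|>\sqrt r$. By Pringsheim's theorem, $\hat\sigma=\mathbf 1^\top\hat s$ is singular at $r$, so it has a pole there.
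- If $r=1$, then $(z-1)\hat\sigma(z)\to\infty$ because $\sigma_t\to\infty$. Both $\hat\chi(z)$ and $h(z)$ are $O(1/(z-1))$. The claim follows from (D.3).

Divide (D.4) by $\hat\sigma(z)$ and let $z\downarrow r$. Every limit point $w$ of $\hat s/\hat\sigma$ is a probability vector with $P_K(r)w=(c-r)w$. By the Perron–Frobenius theorem, all entries of $w$ are positive and

$$r+\pi(r)=c. \tag{D.5}$$

The recursion for $D$ and the claim also give $\hat Y=O(\hat\sigma)$ as $z\downarrow r$. If $S_{j,t}/Y_t\to0$ for some $j\in K$, we would get $w_j=0$. Hence

$$\limsup_tS_{j,t}/Y_t>0\qquad(j\in K). \tag{D.6}$$

**Step 4: Almost surely, $\det M$ has no zero with $|z|>r$.** On $\mathcal L_K$, the pair $(s_t,D_t)$ follows an affine recursion with additive noise linear in $\xi_t$. Its linear part is

$$J_K(s,D)=(cs-D_K,\ AWD+Qs),$$

where $s$ is extended by zero outside $K$. As in (8), the characteristic polynomial of $J_K$ is $\det(zI-AW)\det M(z)$.

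Let $\varrho=\rho(J_K)$, and let $\mathcal E$ be the event that (D.2) holds and $r<\varrho$. We show that $\mathbb P(\mathcal E)=0$. Since $r\ge1$, we may assume $\varrho>1$.

Choose an eigenvalue $\zeta$ with $|\zeta|=\varrho$, and a row vector $u\ne0$ with $uM(\zeta)=0$. Set

$$Z_t=us_t-u\big[(\zeta I-AW)^{-1}D_t\big]_K+Z_*.$$

We have $uP_K(\zeta)=(c-\zeta)u$ and $I+(\zeta I-AW)^{-1}AW=\zeta(\zeta I-AW)^{-1}$. Since $\zeta\ne1$, the constant $Z_*$ can be chosen so that, on $\mathcal L_K$,

$$Z_{t+1}=\zeta Z_t+(\zeta-\gamma)\,u\xi_t. \tag{D.7}$$

Fix $t\ge t_0$ with $X_t\in\mathcal L_K$, and let $\tau$ now denote the first exit time from $\mathcal L_K$ after $t$. Choose $\varrho'\in(\varrho,\varrho^2)$ and a norm in which $J_K$ has operator norm below $\varrho'$. On $\mathcal L_K$, the noise at time $k$ has conditional mean norm $O(\sqrt{Y_k})$. So one step multiplies the expected norm of $(s,D)$ by at most $\varrho'$ and adds at most a constant. It follows that, for $k\ge1$,

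$$\mathbb E\big[Y_{t+k}\mathbf 1_{\{t+k<\tau\}}\mid\mathcal F_{t+1}\big]\le C(\varrho')^kY_{t+1}.$$

Since $\varrho'<|\zeta|^2$, the martingale series

$$\mathcal R=\sum_{k\ge1}\zeta^{-k}\,u\xi_{t+k}\,\mathbf 1_{\{t+k<\tau\}}$$

converges, and $\mathbb E[|\mathcal R|^2\mid\mathcal F_{t+1}]\le C_1Y_{t+1}$. On $\mathcal E$ we have $\tau=\infty$ and $\zeta^{-k}Z_{t+k}\to0$. Iterating (D.7) therefore gives

$$u\xi_t+\mathcal R=-\frac{\zeta Z_t}{\zeta-\gamma}=:\kappa_t\qquad\text{on }\mathcal E. \tag{D.8}$$

The right side is known at time $t$. We show that this equality fails with probability bounded away from zero.

Choose $C_2$ so that $\|\xi_t\|\le Y_t$ implies $Y_{t+1}\le C_2Y_t$, and put $\Lambda=\sqrt{2C_1C_2}$. Fix $j$ with $u_j\ne0$, and suppose $S_{j,t}\ge\delta Y_t$ for some $\delta>0$. Given the other counts, the inequality $|u\xi_t-\kappa_t|\le\Lambda\sqrt{Y_t}$ confines $\xi_{j,t}$ to an interval of length at most

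$$\frac{2\Lambda}{|u_j|\sqrt\delta}\sqrt{S_{j,t}}.$$

The normal approximation to the Poisson law is uniform over intervals. So there is $p_\delta>0$ such that this has probability at most $1-2p_\delta$ once $Y_t$ is large. Also $\mathbb P(\|\xi_t\|>Y_t\mid\mathcal F_t)\le1/Y_t$. Thus, for large $Y_t$, with conditional probability at least $p_\delta$,

$$|u\xi_t-\kappa_t|>\Lambda\sqrt{Y_t}\qquad\text{and}\qquad Y_{t+1}\le C_2Y_t.$$

Given any such outcome, Chebyshev's inequality gives $|\mathcal R|\le\Lambda\sqrt{Y_t}$ with probability at least $1/2$, and then (D.8) fails. Hence $\mathbb P(\mathcal E\mid\mathcal F_t)\le1-p_\delta/2$ at all such times. By (D.6), on $\mathcal E$ there are infinitely many such times for some rational $\delta$. Now (L) gives $\mathbb P(\mathcal E)=0$.

**Step 5: Conclude.** Step 4, (D.5), and Lemma D1 force $K=\{i^*\}$ for a single agent $i^*$. This proves (i).

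Now $M(z)=F_{i^*}(z)-c$, and $r\ge1$ is its largest real zero. Thus $c_{i^*}\le c$, and the hypothesis gives $c_{i^*}<c$. Since $F_{i^*}$ is strictly convex, $r=z_{i^*}>1$ and this zero is simple. By Step 4 and Lemma D1, it is the only zero in $|z|\ge r$.

By Step 3, $\hat s$ is meromorphic in $|z|>\sqrt r$ and has a pole at $r$. This pole is simple and is the only one in $|z|\ge r$. Subtracting its principal part gives $r^{-t}S_{i^*,t}\to\Xi$ for some $\Xi\in(0,\infty)$. By (D.3), also $r^{-t}N_{i^*,t}\to\Xi$. Summing the trust recursion in (1) gives

$$r^{-t}T_t\to\Xi\,b_{i^*}\sum_{k\ge0}r^{-k-1}(AW)^ke_{i^*}=-\Xi\,|b_{i^*}|\,(rI-AW)^{-1}e_{i^*}.$$

This proves (ii). Finally, if $c_i<c$, Lemma C1(b) gives $S_{i,t}\to\infty$ with positive probability, and on that event $i^*=i$. ∎
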